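\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\rwm}{\textsc{rwm}}
\newcommand{\esjd}{\textsc{esjd}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\title{A necessary and sufficient condition for the large-sample limit of random-walk Metropolis algorithms, in any dimension and at all times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large-sample theory suggests tuning a random-walk Metropolis algorithm as if the posterior were Gaussian. Schmon and Gagnon justified this practice by a weak convergence theorem. Their result is for a fixed dimension and finitely many iterations, and it requires a Bernstein--von Mises theorem in total variation. We identify a discrepancy between the posterior and its Gaussian approximation that vanishes if and only if the two algorithms behave alike. It equals the average distance between the transition kernels up to dimension-free constants. It also controls a coupling of the two stationary chains over an infinite time horizon, as well as their acceptance rates and jumping distances. No smoothness, convexity or moment condition is placed on the posterior. In fixed dimension the new condition reduces to the Bernstein--von Mises theorem, which we show to be necessary for weak convergence. In growing dimension it is strictly weaker, and can hold when the two targets are asymptotically singular. For logistic regression with $d$ parameters and $n$ observations, it holds as soon as $d=o(n)$.
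\end{abstract}

\section{Introduction}

\subsection{Random-walk Metropolis algorithms}

Let $\pi_n$ be the posterior density of a parameter $\theta\in\R^d$ after $n$ observations. The \emph{random-walk Metropolis} (\rwm) algorithm \citep{metropolis} explores $\pi_n$ by perturbing the current state,
\[
\theta'=\theta+\mathbf S_n\xi,\qquad \xi\sim N(0,\mathbf 1),
\]
and moving to $\theta'$ with probability $\min\{1,\pi_n(\theta')/\pi_n(\theta)\}$. Its efficiency depends on the matrix $\mathbf S_n$, which the user has to choose. A common criterion for this choice is the \emph{expected squared jumping distance} (\esjd).

\subsection{Optimal scaling and large-sample limits}

The classical approach lets $d\to\infty$ for targets with a special structure. \citet{rgg} treated product targets and obtained the optimal acceptance rate $0.234$. Later work covers elliptically symmetric targets \citep{sherlock}, sparse dependence \citep{yang} and general classes of proposals \citep{dobson}.

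\citet{sg}, building on \citet{sddp}, instead fix $d$ and let $n\to\infty$. They assume a Bernstein--von Mises theorem: the total variation distance between $\pi_n$ and a Gaussian tends to zero. Their Theorem~1 states that the standardized stationary chain then converges weakly to a \rwm{} chain with Gaussian target. The acceptance rate converges too, and so does the \esjd{} when the proposal covariance is matched to the target. Guidelines computed for the Gaussian can therefore be used for the posterior.

Related results also rest on a strong form of closeness between targets. \citet{rudolfsprungk} transfer acceptance rates and jumping distances from the Laplace approximation to a concentrating posterior. \citet{caprio} bound the distance between two kernels in terms of the total variation distance between their targets. \citet{belloni}, \citet{kamatani}, \citet{tang} and \citet{ascolani} use asymptotic normality to study the convergence of various samplers. General perturbation theory \citep{rudolfschweizer} compares the marginal laws of two chains at all times, with a loss proportional to the relaxation time, which is of order $d$ for \rwm{} \citep{alpw}.

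Closeness in total variation is demanding when $d$ grows. For logistic regression, the Bernstein--von Mises theorem of \citet{katsevich} requires $d^2=o(n)$. By shifting the Gaussian, \citet[Lemma~10]{brown} reaches $d^{5/3}=o(n)$ in a regression model. It is natural to ask how much closeness \rwm{} actually needs.

\subsection{Contributions}

We answer this question with a discrepancy $\Delta$ which measures how much the ratio of the posterior to the Gaussian varies over a single proposal. The ratio may be nearly constant on that scale while varying over many orders of magnitude across the state space. The contributions are:
\begin{itemize}
\item[(i)] a non-asymptotic, dimension-free and two-sided strengthening of Theorem~1 of \citet{sg}, valid for every target density and over an infinite time horizon (Section~\ref{sec:main});
\item[(ii)] a proof that in fixed dimension the Bernstein--von Mises assumption is necessary for weak convergence, and a regular model in which the Gaussian chain is the correct approximation exactly when $d=o(n)$, although that assumption fails for $d\gg\sqrt n$ (Section~\ref{sec:analysis});
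\item[(iii)] the rate $\Delta=O_{\Prob}(\sqrt{d/n})$ for logistic regression throughout the range $d=o(n)$, with a corresponding guarantee for the dimension-dependent tuning guidelines (Section~\ref{sec:logistic}).
\end{itemize}

The proofs borrow several tools. We use the three-set argument of \citet{ls}, the overlap and mixing estimates of \citet{alpw}, and the gradient common random numbers coupling of \citet{papp}. The last authors analysed their coupling as $d\to\infty$ for two chains with the same Gaussian target. Here one of the targets is arbitrary, and the estimate has to be uniform in time.

\subsection{Notation and framework}

Let $\theta_0$ be the true parameter, $\hat\theta_n$ an estimator and $\I(\theta)$ the Fisher information. We work in the coordinates
\[
z=\sqrt n\,\I(\theta_0)^{1/2}(\theta-\hat\theta_n).
\]
We write $\pi$ for the posterior density of $z$, $\gamma$ for the standard Gaussian density on $\R^d$, and $h:=\pi/\gamma$. The same letters denote the measures, and $\pi(\phi):=\int\phi\dd\pi$. In these coordinates the proposed increment has the law of
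\[
\delta=B\xi/\sqrt d,\qquad B:=\bigl(dn\,\I(\theta_0)^{1/2}\mathbf S_n\mathbf S_n^T\I(\theta_0)^{1/2}\bigr)^{1/2},
\]
and its density is denoted by $q$. For a density $\mu$, let $\alpha_\mu(x,y):=\min\{1,\mu(y)/\mu(x)\}$, with value $1$ if $\mu(x)=0$. Let $P_\mu$ be the \rwm{} kernel with target $\mu$ and increment density $q$.

The Euclidean norm is $|\cdot|$, and $\|u\|_1:=\int|u|\dd\gamma$. Total variation distances take values in $[0,1]$. The standard normal distribution function is $\Phi$. The space $W^{1,1}(\gamma)$ consists of the weakly differentiable $g$ with $\|g\|_1+\|\nabla g\|_1<\infty$; smooth compactly supported functions are dense in it.

Our main result is a deterministic statement about an arbitrary density $\pi$. It is applied conditionally on the data, and it allows any other choice of centre and covariance. Convergence in probability and $O_{\Prob}$ refer to the law of the data.

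\section{Large-sample asymptotics of RWM in any dimension}\label{sec:main}

We state two assumptions, define the quantities to be compared, and then give the result.

\begin{assumption}[Proposal scaling]\label{a:prop}
The eigenvalues of $B$ lie in $[1/L,L]$, for some $L\ge1$.
\end{assumption}

The matched choice $\mathbf S_n=\ell(dn)^{-1/2}\I(\theta_0)^{-1/2}$ corresponds to $B=\ell\,\mathbf 1$. The assumption allows any mismatch by a bounded factor.

Let $\Xi:=(Z_k,A_k,J_k)_{k\ge0}$ be the output of the algorithm with target $\pi$. Here $Z_k$ is the state, $A_k$ is the acceptance probability of the proposal made from $Z_k$, and $J_k$ is the indicator that this proposal is accepted. Let $\Xi^*:=(Z_k^*,A_k^*,J_k^*)_{k\ge0}$ be the output with target $\gamma$ and the same $B$.

\begin{assumption}[Stationarity]\label{a:stat}
$Z_0\sim\pi$ and $Z_0^*\sim\gamma$.
\end{assumption}

The discrepancy that replaces total variation is
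\begin{equation}\label{eq:Delta}
\Delta:=N(h),\qquad N(u):=\inf_{g\in W^{1,1}(\gamma)}\Bigl\{\|u-g\|_1+\frac{\|\nabla g\|_1}{\sqrt d}\Bigr\}.
\end{equation}
The seminorm $N$ is a $K$-functional in the sense of Peetre \citep[see][]{bennett}. Note that $\Delta$ does not involve $B$, and that the choice $g=0$ gives $\Delta\le1$.

To compare the two outputs at iteration $k$, we take account of the states, jumps, acceptance probabilities and decisions:
\[
\Gamma_k:=\min\Bigl\{1,\ \frac{|Z_k-Z_k^*|^2}{d}+\bigl|(Z_{k+1}-Z_k)-(Z^*_{k+1}-Z^*_k)\bigr|^2+|A_k-A_k^*|+|J_k-J_k^*|\Bigr\}.
\]
Each term is on its natural scale, since $\E|Z_k^*|^2=d$ and $\E|\delta|^2$ is of order one. We set
\[
D:=\inf\ \sup_{k\ge0}\ \E\,\Gamma_k,
\]
where the infimum is over all couplings of the infinite sequences $\Xi$ and $\Xi^*$. This is a version of Ornstein's $\bar d$-distance \citep{gray}. A single coupling has to work at all times.

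\begin{theorem}\label{thm:main}
Let $d\ge1$ and let $\pi$ be any probability density on $\R^d$. Under Assumptions~\ref{a:prop} and~\ref{a:stat}, the following hold with positive constants $c,C,C'$ that depend on $L$ only.
\begin{itemize}
\item[(i)] The transition kernels satisfy
\[
c\,\Delta\le\int\tv{P_\pi(x,\cdot)-P_\gamma(x,\cdot)}\,\pi(x)\dd x\le L\,\Delta .
\]
\item[(ii)] The infinite trajectories satisfy
\[
c\,\Delta^4\le D\le C\min\Bigl\{\Delta+\frac1{\sqrt d},\ d\,\Delta\log\frac{ed}{\Delta}\Bigr\}\le C'\Bigl(\Delta\log\frac e\Delta\Bigr)^{1/3},
\]
where the upper bounds are read as $0$ if $\Delta=0$.
\item[(iii)] For every measurable $F:\R^d\to\R$ with $F(0)=0$ and $\E F(\delta)^2<\infty$,
\[
\bigl|\E F(Z_1-Z_0)-\E F(Z_1^*-Z_0^*)\bigr|\le3L\,\bigl(\E F(\delta)^2\bigr)^{1/2}\Delta .
\]
In particular, the acceptance rates differ by at most $3L\Delta$, and the \esjd s $\E|Z_1-Z_0|^2$ and $\E|Z_1^*-Z_0^*|^2$ differ by at most $6L^3\Delta$.
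\end{itemize}
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}. Since the outer bounds in (i) and (ii) do not involve $d$, the next statement is immediate.

\begin{corollary}[Characterization]\label{cor:iff}
Let $d=d_n$ be any sequence of dimensions. Suppose that Assumption~\ref{a:stat} holds, and that Assumption~\ref{a:prop} holds for a fixed $L$ with probability tending to one. Then the following convergences in probability are equivalent: (a) $\Delta\to0$; (b) the average distance between the kernels in Theorem~\ref{thm:main}(i) tends to $0$; (c) $D\to0$. In particular, if (b) or (c) holds for one such sequence of proposals, then both hold for all of them.
\end{corollary}

Result (ii) does not follow by iterating Result (i). A union bound keeps the chains together for $o(1/\Delta)$ iterations, which may be far fewer than the order $d$ iterations they need to move appreciably. Result (ii) covers all lags. For instance, if $\phi$ takes values in $[0,1]$ and is $d^{-1/2}$-Lipschitz in each of its $j$ arguments, then
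\[
\sup_{k_1,\dots,k_j}\bigl|\E\phi(Z_{k_1},\dots,Z_{k_j})-\E\phi(Z^*_{k_1},\dots,Z^*_{k_j})\bigr|\le j\sqrt D .
\]

\section{Analysis of the condition and tuning guidelines}\label{sec:analysis}

Section~\ref{sec:bvm} compares the condition $\Delta\to0$ with the Bernstein--von Mises theorem, and Section~\ref{sec:example} separates the two in an example. Section~\ref{sec:tuning} turns to tuning.

\subsection{Connection to Bernstein--von Mises theorems}\label{sec:bvm}

\begin{proposition}[Bounds on the discrepancy]\label{p:compare}
For every density $\pi$,
\[
d^{-1/2}\tv{\pi-\gamma}\le\Delta\le2\tv{\pi-\gamma}.
\]
If $\pi$ is positive and continuously differentiable, then also
\begin{equation}\label{eq:score}
\Delta\le d^{-1/2}\int|\nabla\log\pi(z)+z|\,\pi(z)\dd z .
\end{equation}
\end{proposition}

The Gaussian score $-z$ has size about $\sqrt d$. By \eqref{eq:score}, a small \emph{relative} error in the score is therefore enough.

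For fixed $d$, the condition $\Delta\to0$ is exactly convergence in total variation, and we recover Theorem~1 of \citet{sg}. Indeed, in their setting $B$ converges in probability to a matrix $B_\infty$, which their proof takes to be invertible. Theorem~\ref{thm:main} compares $\Xi$ with the Gaussian chain that uses $B$. The finite-dimensional laws, acceptance rate and \esjd{} of that chain are continuous in $B$, by Scheff\'e's lemma and dominated convergence. Finally, measuring jumps with a consistent estimate of $\I(\theta_0)$ changes the \esjd{} by a factor tending to one.

In fixed dimension, even the weakest part of their conclusion forces the hypothesis.

\begin{proposition}[Necessity in fixed dimension]\label{p:converse}
Fix $d$, and consider a sequence of densities $\pi$ and matrices $B\to B_\infty$, with $B_\infty$ positive definite. Under Assumption~\ref{a:stat}, suppose that $(Z_0,Z_1)$ converges weakly to the first two states of the stationary Gaussian chain that uses $B_\infty$. Then $\tv{\pi-\gamma}\to0$. The same holds for random sequences when all convergences are in probability.
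\end{proposition}

\subsection{A model with a sharp threshold}\label{sec:example}

Suppose that $n=md$ independent exponential observations are divided into $d$ groups of size $m$, with rate $e^{\theta_j}$ in group $j$. Take a flat prior, and let $\hat\theta_n$ be the maximum likelihood estimator. The information in the whole sample is $m\mathbf 1$, so $z=\sqrt m(\theta-\hat\theta_n)$.

\begin{proposition}[Separation of the two conditions]\label{p:example}
In this model, for a universal $c>0$ and almost every data set,
\[
c\sqrt{d/n}\le\Delta\le\sqrt{8d/n}.
\]
Moreover, $\tv{\pi-\gamma}\to1$ if $d^2/n\to\infty$.
\end{proposition}

The convergences in Corollary~\ref{cor:iff} thus hold in this model if and only if $d=o(n)$. When $\sqrt n\ll d\ll n$, the chains can be kept close at all times even though their stationary distributions are asymptotically singular.

\subsection{Tuning guidelines}\label{sec:tuning}

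For the Gaussian chain, the log acceptance ratio given $\delta$ is $N(-|\delta|^2/2,|\delta|^2)$. As in Corollary~1 of \citet{sg}, the acceptance rate and the \esjd{} are therefore
\begin{equation}\label{eq:gauss}
2\,\E\,\Phi(-|\delta|/2)\qquad\text{and}\qquad 2\,\E\bigl[|\delta|^2\Phi(-|\delta|/2)\bigr].
\end{equation}
They tabulate the optimal $\ell$ for $B=\ell\,\mathbf 1$, with acceptance rates ranging from about $0.44$ for $d=1$ to $0.234$ as $d\to\infty$. Applying Theorem~\ref{thm:main}(iii) twice gives a finite-sample guarantee for such guidelines.

\begin{corollary}[Cost of Gaussian tuning]\label{cor:tuning}
Let $\hat B$ maximize the Gaussian \esjd{} over a family of matrices satisfying Assumption~\ref{a:prop} with the same $L$. For the target $\pi$, the stationary \esjd{} at $\hat B$ is within $12L^3\Delta$ of its supremum over the family.
\end{corollary}

The linear dependence on $\Delta$ in Theorem~\ref{thm:main}(iii) cannot be improved in any dimension. Mix $\gamma$ with the uniform law on a small ball $S$, with weights $1-\varepsilon$ and $\varepsilon$. The choice $g=1-\varepsilon$ gives $\Delta\le\varepsilon$. The acceptance rate $\iint q(y-x)\min\{\pi(x),\pi(y)\}\dd x\dd y$ is at most $1-\varepsilon$ times the Gaussian one, plus $2q(0)\operatorname{vol}(S)$, and the last term can be made arbitrarily small.

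The condition can also be assessed from the output. The proof of Theorem~\ref{thm:main}(i) shows that
\begin{equation}\label{eq:kappa}
c\,\Delta\le\kappa\le L\,\Delta,\qquad\kappa:=\E\bigl|\alpha_\pi(Z_0,Z_0+\delta)-\alpha_\gamma(Z_0,Z_0+\delta)\bigr| .
\end{equation}
The quantity $\kappa$ is the stationary mean of a bounded function. It can be estimated along a run that has reached stationarity, with no extra evaluation of the posterior and without its normalizing constant.

\section{Logistic regression with many covariates}\label{sec:logistic}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $Y_i\in\{0,1\}$ and
\[
\Prob(Y_i=1\mid X_i)=\psi'(X_i^T\theta_0),\qquad\psi(t):=\log(1+e^t).
\]
Then $\I(\theta)=\E[\psi''(X_1^T\theta)X_1X_1^T]$. The dimension, the covariate law, $\theta_0$ and the prior $p_0$ may all depend on $n$.

\begin{assumption}[Design and prior]\label{a:glm}
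For a constant $K$ independent of $n$:
\begin{itemize}
\item[(a)] $v^TX_1$ has sub-Gaussian norm at most $K$ for all unit vectors $v$, and $\I(\theta_0)\succeq K^{-1}\mathbf 1$;
\item[(b)] $p_0$ is positive, log-concave and continuously differentiable, possibly improper, and
\[
|\nabla\log p_0(\theta)|\le Kd\,(1+|\theta-\theta_0|).
\]
\end{itemize}
\end{assumption}

For example, the assumption holds when $|\theta_0|$ is bounded, the covariates are standard Gaussian (with or without an intercept), and the prior is flat or $N(0,\sigma^2\mathbf 1)$ with $\sigma^2\ge1/d$.

\begin{theorem}\label{thm:logistic}
Suppose that Assumption~\ref{a:glm} holds and that $d/n\to0$. With probability tending to one, the posterior is proper and has a mode $\hat\theta_n$. With this centring,
\[
\Delta=O_{\Prob}\bigl(\sqrt{d/n}\bigr)\qquad\text{and}\qquad\|\I(\hat\theta_n)-\I(\theta_0)\|_{\mathrm{op}}=O_{\Prob}\bigl(\sqrt{d/n}\bigr).
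\]
\end{theorem}

Consider the proposal recommended by \citet{sg}, namely $\mathbf S_n=\ell(dn)^{-1/2}\I(\hat\theta_n)^{-1/2}$, with $\ell$ in a fixed compact interval of $(0,\infty)$. Theorem~\ref{thm:logistic} gives $\|B-\ell\,\mathbf 1\|_{\mathrm{op}}=O_{\Prob}(\sqrt{d/n})$, so Theorem~\ref{thm:main} applies. Hence $D\to0$ in probability whenever $d=o(n)$, and $D=O_{\Prob}(\sqrt{d/n})$ if in addition $d\ge\sqrt n$.

Both expressions in \eqref{eq:gauss} are expectations of Lipschitz functions of $|\delta|$. They are thus Lipschitz in $B$ for the operator norm, uniformly in $d$. It follows that the acceptance rate and the \esjd{} are within $O_{\Prob}(\sqrt{d/n})$ of their Gaussian values at $B=\ell\,\mathbf 1$, uniformly over the interval. Using the value of $\ell$ that is optimal for the Gaussian loses at most $O_{\Prob}(\sqrt{d/n})$ in \esjd{} against the best value in that interval.

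\section{Discussion}

We have characterized when a stationary \rwm{} chain can be replaced by its Gaussian counterpart. The condition is the Bernstein--von Mises theorem in fixed dimension and is strictly weaker in growing dimension. Whenever it holds, the approximation is valid over an infinite time horizon.

Some limitations should be noted. Parts (i) and (iii) of Theorem~\ref{thm:main} have the optimal order in $\Delta$, but we do not claim that the exponents $4$ and $1/3$ in part (ii) are optimal. In growing dimension, necessity concerns the kernels, or the output including its acceptance probabilities. The condition is not necessary for the $0.234$ rule alone, which holds for non-Gaussian product targets. The threshold $d=o(n)$ is shown to be sharp for the model of Section~\ref{sec:example}; for logistic regression we prove sufficiency only. Finally, like \citet{sg}, we assume stationarity. Since $\Delta$ is an average, it says nothing about burn-in from a region of negligible posterior mass.

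\appendix
\section{Proofs}\label{sec:proofs}

In Sections~\ref{app:prelim} and~\ref{app:main}, $c$ and $C$ denote positive constants that depend only on $L$ and may change from line to line. We repeatedly use that $\E(v^T\delta)^2\le L^2|v|^2/d$, that
\[
\alpha_\gamma(x,x+\delta)=\min\{1,\exp(-x^T\delta-|\delta|^2/2)\},
\]
and that $t\mapsto\min\{1,e^{-t}\}$ is $1$-Lipschitz.

\subsection{Preliminary results}\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{p:compare}]
The two upper bounds follow by taking $g=1$ and $g=h$ in \eqref{eq:Delta}; for the second we may assume that the right-hand side of \eqref{eq:score} is finite. For the lower bound, the Gaussian $L^1$ Poincar\'e inequality \citep{pisier} gives $\|g-\gamma(g)\|_1\le2\|\nabla g\|_1$. Since $|\gamma(g)-1|\le\|h-g\|_1$,
\[
\tv{\pi-\gamma}=\tfrac12\|h-1\|_1\le\|h-g\|_1+\|\nabla g\|_1 .
\]
Taking the infimum over $g$ gives $\tv{\pi-\gamma}\le\sqrt d\,\Delta$.
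\end{proof}

\begin{lemma}\label{l:test}
If $\phi$ is bounded and Lipschitz, then
\[
|\pi(\phi)-\gamma(\phi)|\le\max\{\sup\phi-\inf\phi,\ \sqrt d\operatorname{Lip}(\phi)\}\,\Delta.
\]
\end{lemma}

\begin{proof}
For smooth compactly supported $g$,
\[
\pi(\phi)-\gamma(\phi)=\int(h-g)(\phi-\gamma(\phi))\dd\gamma+\operatorname{Cov}_\gamma(g,\phi).
\]
The first term is at most $(\sup\phi-\inf\phi)\|h-g\|_1$ in absolute value. For the second we use the Gaussian covariance identity \citep[see][]{bgh}:
\[
\operatorname{Cov}_\gamma(g,\phi)=\int_0^1\E\bigl[\nabla g(\xi)^T\nabla\phi(t\xi+\sqrt{1-t^2}\,\xi')\bigr]\dd t,
\]
where $\xi,\xi'$ are independent with law $\gamma$. This is at most $\operatorname{Lip}(\phi)\|\nabla g\|_1$ in absolute value. Now optimize over $g$.
\end{proof}

For an even function $w\ge0$, define
\[
\cE_w(u):=\frac12\iint w(y-x)\,q(y-x)\min\{\gamma(x),\gamma(y)\}\,|u(x)-u(y)|\dd x\dd y,
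\]
and write $\cE$ when $w=1$. The identity in the next lemma is in the spirit of the $L^1$ geometry of \citet{billera}.

\begin{lemma}\label{l:identity}
If $\E w(\delta)^2<\infty$, then
\[
\E\bigl[w(\delta)\,|\alpha_\pi-\alpha_\gamma|(Z_0,Z_0+\delta)\bigr]=\cE_w(h)\le L\,(\E w(\delta)^2)^{1/2}\Delta .
\]
In particular, $\kappa=\cE(h)\le L\Delta$.
\end{lemma}

\begin{proof}
Fix $x,y$ with $\gamma(x)\le\gamma(y)$. Put $a:=\pi(x)\alpha_\gamma(x,y)=\pi(x)$ and $b:=\pi(y)\alpha_\gamma(y,x)\le\pi(y)$. The number
\[
\pi(x)\alpha_\pi(x,y)=\pi(y)\alpha_\pi(y,x)=\min\{a,\pi(y)\}
\]
lies between $a$ and $b$. Hence
\[
\pi(x)|\alpha_\pi-\alpha_\gamma|(x,y)+\pi(y)|\alpha_\pi-\alpha_\gamma|(y,x)=|a-b|=\min\{\gamma(x),\gamma(y)\}|h(x)-h(y)|.
\]
The outer expressions are symmetric in $(x,y)$. Integrating against $\frac12w(y-x)q(y-x)$ proves the identity.

By the triangle inequality, $\cE_w(u)\le\E w(\delta)\,\|u\|_1$. By log-concavity, $\min\{\gamma(x),\gamma(x+\delta)\}\le\gamma(x+t\delta)$ for $t\in[0,1]$. Thus, for smooth compactly supported $g$,
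\begin{align*}
\cE_w(g)&\le\frac12\int_0^1\E\Bigl[w(\delta)\int|\delta^T\nabla g(x+t\delta)|\,\gamma(x+t\delta)\dd x\Bigr]\dd t\\
&=\frac12\int\E\bigl[w(\delta)|\delta^T\nabla g(x)|\bigr]\gamma(x)\dd x\le\frac{L}{2\sqrt d}(\E w(\delta)^2)^{1/2}\|\nabla g\|_1 .
\end{align*}
The bound follows from $\cE_w(h)\le\cE_w(h-g)+\cE_w(g)$.
\end{proof}

The last lemma concerns the Gaussian chain only, and follows \citet{alpw}.

\begin{lemma}\label{l:gauss}
Put $p:=\frac12e^{-L^2/2}$ and $\varrho:=p/(L\sqrt d)$.
\begin{itemize}
\item[(a)] For every $x$, $\E\,\alpha_\gamma(x,x+\delta)\ge p$.
\item[(b)] If $|x-y|\le\varrho$, then $\tv{P_\gamma(x,\cdot)-P_\gamma(y,\cdot)}\le1-p/2$.
\item[(c)] For $\varepsilon\in(0,1]$, there is an integer $1\le\tau\le Cd\log(ed/\varepsilon)$ with $\int\tv{P_\gamma^\tau(x,\cdot)-\gamma}\,\gamma(x)\dd x\le3\varepsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\alpha_\gamma(x,x+\delta)+\alpha_\gamma(x,x-\delta)\ge e^{-|\delta|^2/2}$. Apply symmetry and Jensen's inequality.

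(b) Suppose that $\gamma(x)\ge\gamma(y)$, so that $\alpha_\gamma(y,\cdot)\ge\alpha_\gamma(x,\cdot)$. The two proposal laws are at total variation distance at most $L\sqrt d\,|x-y|/2\le p/2$. The common mass of the two kernels is therefore at least
\[
\int\min\{q(z-x),q(z-y)\}\,\alpha_\gamma(x,z)\dd z\ge p-p/2 .
\]

(c) For $0<v\le1/2$, let $\mathcal C(v)$ be the infimum of $\gamma(S)^{-1}\int_SP_\gamma(x,S^c)\gamma(x)\dd x$ over sets with $0<\gamma(S)\le v$. We use two results of \citet{alpw}. Their Corollary~16 states that (b) implies
\[
\mathcal C(v)\ge\frac p8\min\{1,\varrho\,I_\gamma(v/2)/v\},
\]
where $I_\gamma=\Phi'\circ\Phi^{-1}$ is the (concave) Gaussian isoperimetric profile. Since $I_\gamma(v)\ge cv\sqrt{\log(1/v)}$ on $(0,1/2]$, we get $\mathcal C(v)^{-2}\le C\{1+d/\log(2/v)\}$. Their Theorem~8 states, for a positive reversible kernel and $u\ge\max\{8,\chi^2(\nu,\gamma)\}$, that $\chi^2(\nu P_\gamma^k,\gamma)\le\varepsilon^2$ whenever
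\[
k\ge2+4\int_{4/u}^{1/2}\frac{\dd v}{v\,\mathcal C(v)^2}+\frac{\log(8/\varepsilon^2)}{\mathcal C(1/2)^2}.
\]
The operator $P_\gamma$ is positive because $q(y-x)$ and $\min\{\gamma(x),\gamma(y)\}$ are positive semidefinite kernels, and hence so is their product. Thus $C\{\log u+d\log\log u+d\log(e/\varepsilon)\}$ iterations bring $\nu$ within total variation distance $\varepsilon$ of $\gamma$.

Now start the chain at $x$. By (a), it accepts a proposal within $\lceil p^{-1}\log(e/\varepsilon)\rceil$ iterations with probability at least $1-\varepsilon$. The first accepted point is independent of the waiting time. Its density relative to $\gamma$ is at most
\[
\frac{q(0)}{p\,\gamma(x)}\le p^{-1}(L\sqrt d)^d\,e^{|x|^2/2}.
\]
Since $\int e^{|x|^2/4}\gamma(x)\dd x=2^{d/2}$, we have $|x|^2\le2d+4\log(1/\varepsilon)$ outside a set of $\gamma$-measure at most $\varepsilon$. For such $x$ we may take $\log u=Cd\log(ed/\varepsilon)$. Adding the two durations and the three errors proves (c).
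\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Result (i).} The distance $\tv{P_\pi(x,\cdot)-P_\gamma(x,\cdot)}$ equals
\[
\tfrac12\,\E|\alpha_\pi-\alpha_\gamma|(x,x+\delta)+\tfrac12\bigl|\E(\alpha_\pi-\alpha_\gamma)(x,x+\delta)\bigr|,
\]
so its $\pi$-average lies in $[\kappa/2,\kappa]$. By Lemma~\ref{l:identity}, both Result (i) and \eqref{eq:kappa} will follow once we show that $N(h)\le C\cE(h)$.

We first treat the indicator $1_S$ of a measurable set. By reversibility,
\[
\cE(1_S)=\int_SP_\gamma(x,S^c)\gamma(x)\dd x=\int_{S^c}P_\gamma(x,S)\gamma(x)\dd x .
\]
Following \citet{ls}, let
\[
S_1:=\{x\in S:P_\gamma(x,S^c)<p/4\},\qquad S_0:=\{x\notin S:P_\gamma(x,S)<p/4\}.
\]
By Markov's inequality, the complement of $S_0\cup S_1$ has $\gamma$-measure at most $(8/p)\cE(1_S)$. If $x\in S_1$ and $y\in S_0$, then $P_\gamma(x,S)-P_\gamma(y,S)>1-p/2$, so $|x-y|>\varrho$ by Lemma~\ref{l:gauss}(b).

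Let $g(x):=(1-\operatorname{dist}(x,S_1)/\varrho)_+$, with $g=0$ if $S_1$ is empty. This function is $\varrho^{-1}$-Lipschitz. On $S_0\cup S_1$ it equals $1_S$, and its gradient vanishes almost everywhere there. Therefore
\[
N(1_S)\le\Bigl(1+\frac1{\varrho\sqrt d}\Bigr)\frac8p\,\cE(1_S)=\Bigl(1+\frac Lp\Bigr)\frac8p\,\cE(1_S).
\]

A non-negative simple function can be written as $u=\sum_jc_j1_{S^{(j)}}$, with $c_j>0$ and nested sets $S^{(j)}$. Nestedness gives $\cE(u)=\sum_jc_j\cE(1_{S^{(j)}})$. Since $N$ is a seminorm, $N(u)\le C\cE(u)$. Both $N$ and $\cE$ are seminorms bounded by $\|\cdot\|_1$, so the inequality extends to $h$ by approximation.

\medskip
\emph{Result (iii).} Write $\|F\|:=(\E F(\delta)^2)^{1/2}$. As $F(0)=0$, we have $\E F(Z_1-Z_0)=\E[F(\delta)\alpha_\pi(Z_0,Z_0+\delta)]$. Put $\phi(x):=\E[F(\delta)\alpha_\gamma(x,x+\delta)]$. Lemma~\ref{l:identity} with $w(\delta)=|F(\delta)|+|F(-\delta)|$ gives
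\[
|\E F(Z_1-Z_0)-\pi(\phi)|\le2L\|F\|\Delta .
\]
The oscillation of $\phi$ is at most $\|F\|$, and
\[
|\phi(x)-\phi(y)|\le\E\bigl[|F(\delta)|\,|\delta^T(x-y)|\bigr]\le L\|F\|\,|x-y|/\sqrt d .
\]
By Lemma~\ref{l:test}, $|\pi(\phi)-\gamma(\phi)|\le L\|F\|\Delta$, and $\gamma(\phi)=\E F(Z_1^*-Z_0^*)$. The two special cases are $F(\delta)=1_{\{\delta\ne0\}}$ and $F(\delta)=|\delta|^2$, where $\E|\delta|^4\le3L^4$.

\medskip
\emph{Result (ii), lower bound.} We use the acceptance probabilities of \citet{barker},
\[
b(x,y):=\frac{\pi(y)}{\pi(x)+\pi(y)},\qquad b^*(x,y):=\frac{\gamma(y)}{\gamma(x)+\gamma(y)},
\]
and the usual decomposition of a squared prediction error. Let $\Lambda$ be the probability measure with density $\frac12q(y-x)(\pi(x)+\pi(y))$; the function $b$ is defined $\Lambda$-almost everywhere. Put $\phi(x):=\E\,b^*(x,x+\delta)^2$. Symmetrizing in $(x,y)$ and using $b^*(y,x)=1-b^*(x,y)$, we find
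\[
\E\phi(Z_0)=\Lambda\bigl((1-b)(b^*)^2+b(1-b^*)^2\bigr)=\Lambda\bigl((b-b^*)^2\bigr)+\Lambda\bigl(b(1-b)\bigr).
\]

The last term is determined by the law of $A_0$. Indeed, let $\Psi(a):=a(3-a)/\{4(1+a)\}$. If $\pi(x)>0$ and $t:=\pi(y)/\pi(x)\le1$, then
\[
\pi(x)\Psi(t)+\pi(y)\Psi(1)=\frac{\pi(y)}{1+t}=(\pi(x)+\pi(y))\,b(1-b).
\]
Symmetrization then gives $\E\Psi(A_0)=\Lambda(b(1-b))$, and so
\begin{equation}\label{eq:brier}
\Lambda\bigl((b-b^*)^2\bigr)=\E\phi(Z_0)-\E\Psi(A_0).
\end{equation}
For the target $\gamma$, the same identity reads $0=\E\phi(Z_0^*)-\E\Psi(A_0^*)$.

The function $\Psi$ is $1$-Lipschitz on $[0,1]$. Since $b^*(x,x+\delta)=\{1+\exp(x^T\delta+|\delta|^2/2)\}^{-1}$, the function $\phi$ takes values in $[0,1]$ and is $(L/\sqrt d)$-Lipschitz. Subtracting the two identities, we obtain for any coupling
\[
\Lambda\bigl((b-b^*)^2\bigr)\le L\,\E\min\{1,|Z_0-Z_0^*|/\sqrt d\}+\E|A_0-A_0^*|\le2L\sqrt{\E\Gamma_0}.
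\]
On the other hand,
\[
\Lambda(|b-b^*|)=\frac12\iint q(y-x)\frac{\gamma(x)\gamma(y)}{\gamma(x)+\gamma(y)}|h(x)-h(y)|\dd x\dd y\ge\frac{\cE(h)}2=\frac\kappa2 .
\]
Hence $\kappa^2\le8L\sqrt D$, and \eqref{eq:kappa} gives $D\ge c\Delta^4$.

\medskip
\emph{Result (ii), the bound $D\le C(\Delta+d^{-1/2})$.} The proof has four steps.

\emph{Step 1: a common acceptance function.} Put $s(x):=|Bx|/\sqrt d$ and $s_0:=(\E|\delta|^2)^{1/2}\in[1/L,L]$. Let $e_x:=Bx/|Bx|$, with $e_0$ an arbitrary unit vector. Then $x^T\delta=s(x)e_x^T\xi$. Since $s(\xi)=|\delta|$ and $\operatorname{Var}(|\delta|^2)\le2L^4/d$,
\begin{equation}\label{eq:shell}
\E\bigl||\delta|^2-s_0^2\bigr|\le C/\sqrt d,\qquad\gamma(|s-s_0|)\le C/\sqrt d .
\end{equation}
Define $f(t):=\min\{1,\exp(-s_0t-s_0^2/2)\}$ and, for $\mu\in\{\pi,\gamma\}$,
\[
r_\mu(x):=\E\bigl|\alpha_\mu(x,x+\delta)-f(e_x^T\xi)\bigr|+\min\{1,|s(x)-s_0|\}.
\]
By \eqref{eq:shell},
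\[
r_\mu(x)\le\E|\alpha_\mu-\alpha_\gamma|(x,x+\delta)+2\min\{1,|s(x)-s_0|\}+C/\sqrt d .
\]
The function $\min\{1,|s-s_0|\}$ is $(L/\sqrt d)$-Lipschitz. Lemmas~\ref{l:test} and~\ref{l:identity}, together with \eqref{eq:shell}, give
\begin{equation}\label{eq:rmean}
\pi(r_\pi)+\gamma(r_\gamma)\le C(\Delta+d^{-1/2}).
\end{equation}

\emph{Step 2: one coupled transition.} We use the coupling of \citet{papp}, with the Gaussian gradient direction for both chains. Suppose that the states are $x$ and $y$. Draw independent $\zeta\sim N(0,\mathbf 1)$, $W\sim N(0,1)$ and $U$ uniform on $[0,1]$. Set
\[
\xi:=\zeta+(W-e_x^T\zeta)e_x,\qquad\xi^*:=\zeta+(W-e_y^T\zeta)e_y .
\]
Both vectors are standard Gaussian, $e_x^T\xi=e_y^T\xi^*=W$, and $\E|\xi-\xi^*|^2\le8$. Let $\delta:=B\xi/\sqrt d$ and $\delta^*:=B\xi^*/\sqrt d$, and put
\[
A:=\alpha_\pi(x,x+\delta),\quad A^*:=\alpha_\gamma(y,y+\delta^*),\quad J:=1_{\{U\le A\}},\quad J^*:=1_{\{U\le A^*\}}.
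\]
The difference between the two jumps is $X:=J\delta-J^*\delta^*=(J-J^*)\delta+J^*(\delta-\delta^*)$. Write $r:=r_\pi(x)+r_\gamma(y)+d^{-1/2}$. Comparing both $A$ and $A^*$ with $f(W)$, and then using \eqref{eq:shell}, we get
\begin{equation}\label{eq:onestep}
\E|J-J^*|=\E|A-A^*|\le r,\qquad\E|X|^2\le2\Bigl(s_0^2r+\frac C{\sqrt d}\Bigr)+\frac{16L^2}d\le Cr .
\end{equation}

\emph{Step 3: drift.} For any square-integrable scalar $T$ we have $|\E[\xi T]|\le(\E T^2)^{1/2}$, by applying the Cauchy--Schwarz inequality in each direction. In particular, $\sqrt d\,|\E X|\le2L$. Gaussian integration by parts gives
\[
\E[\xi f(W)]=e_x\,\E f'(W)=-a\,s_0e_x,\qquad a:=\Phi(-s_0/2)\ge\Phi(-L/2).
\]
Since $|A-f(W)|\le1$, it follows that
\[
\bigl|\sqrt d\,\E[J\delta]+a\,s_0Be_x\bigr|=\bigl|B\,\E[\xi(A-f(W))]\bigr|\le L\sqrt r .
\]
Suppose that $r<1$. Then $|s(x)-s_0|\le r\le\sqrt r$, and $s(x)Be_x=B^2x/\sqrt d$. The same argument applies to $y$. With $v:=(x-y)/\sqrt d$, we obtain
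\begin{equation}\label{eq:meanX}
\bigl|\sqrt d\,\E X+aB^2v\bigr|\le4L\sqrt r .
\end{equation}

Let $V(u):=d\,(1+|u|^2/d)^{1/2}$. This function is $\sqrt d$-Lipschitz and its Hessian is at most the identity. Hence
\[
\E V(x-y+X)-V(x-y)\le\frac{\sqrt d\,v^T\E X}{\sqrt{1+|v|^2}}+\frac12\E|X|^2 .
\]
If $r<1$, then by \eqref{eq:onestep} and \eqref{eq:meanX} the right-hand side is at most
\[
-\frac a{\sqrt2L^2}\min\{1,|v|^2\}+4L\sqrt r\min\{1,|v|\}+Cr .
\]
If $r\ge1$, it is at most $2L+Cr$. Using Young's inequality in the first case and enlarging $C$ in the second, we get in both cases
\begin{equation}\label{eq:drift}
\E V(x-y+X)-V(x-y)\le-c\min\{1,|v|^2\}+Cr .
\end{equation}

\emph{Step 4: a stationary coupling.} Start from independent $Z_0\sim\pi$ and $Z_0^*\sim\gamma$, and iterate Step 2. Let $V_k:=V(Z_k-Z_k^*)$, let $r_k$ be the value of $r$ at $(Z_k,Z_k^*)$, and let $\mathcal F_k$ be the history before the proposals are drawn from these states. By \eqref{eq:onestep} and \eqref{eq:drift},
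\[
\E[\Gamma_k\mid\mathcal F_k]\le Cr_k-c^{-1}\E[V_{k+1}-V_k\mid\mathcal F_k].
\]
On the event $\{V_0\le R\}$ every $V_k$ is integrable, because $V$ is Lipschitz. Multiply by the indicator of this event, take expectations and sum over $k<j$. Each chain is stationary, so \eqref{eq:rmean} bounds $\E r_k$. Since $V\ge0$,
\[
\frac1j\sum_{k<j}\E\Gamma_k\le\Prob(V_0>R)+C(\Delta+d^{-1/2})+\frac R{cj}.
\]
Letting $j\to\infty$ and then $R\to\infty$ shows that the upper limit of the left-hand side is at most $C(\Delta+d^{-1/2})$.

Let $Q_j$ be the law of the pair of sequences shifted by an independent uniform time in $\{0,\dots,j-1\}$. Each $Q_j$ is a coupling of the laws of $\Xi$ and $\Xi^*$, so $(Q_j)$ is tight in the product topology. Shifting once more changes $Q_j$ by at most $1/j$ in total variation. Any weak limit point is therefore a shift-invariant coupling. As $\Gamma_0$ is bounded and continuous, this coupling satisfies $\E\Gamma_k=\E\Gamma_0\le C(\Delta+d^{-1/2})$ for every $k$.

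\medskip
\emph{Result (ii), the bound $D\le Cd\Delta\log(ed/\Delta)$.} If $\Delta=0$, then $\pi=\gamma$ almost everywhere by Proposition~\ref{p:compare}, and $D=0$. Otherwise, take $\tau$ from Lemma~\ref{l:gauss}(c) with $\varepsilon=\Delta$. We couple $Z_0$ and $Z_0^*$ maximally and proceed in blocks of $\tau$ iterations.

Suppose that a block begins at $(x,y)$. Run $\Xi$ from $x$, together with an auxiliary chain that has target $\gamma$, also starts from $x$, and uses the same increments and uniform variables. If $x=y$, let the block of $\Xi^*$ be that of the auxiliary chain. If $x\ne y$, draw the endpoint of $\Xi^*$ from $P_\gamma^\tau(y,\cdot)$, maximally coupled with the auxiliary endpoint, and fill in the rest of the block from its conditional law. Given the past, the blocks of $\Xi$ and $\Xi^*$ have the correct laws, so this defines a coupling.

By stationarity of $\Xi$ and a union bound, the auxiliary chain makes a different decision from $\Xi$ during a given block with probability at most $\tau\kappa$. The function $x\mapsto\tv{P_\gamma^\tau(x,\cdot)-\gamma}$ has mean at most $3\Delta$ under $\gamma$, and hence at most $3\Delta+\tv{\pi-\gamma}$ under $\pi$. The states of $\Xi$ and $\Xi^*$ therefore differ at the end of any block with probability at most
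\[
\tau\kappa+6\Delta+\tv{\pi-\gamma},
\]
and the same bound holds at time $0$.

Consider an iteration $k$ in a block that begins with equal states and in which the auxiliary chain makes the same decisions as $\Xi$. Then $\Gamma_k=|\alpha_\pi-\alpha_\gamma|(Z_k,Z_k+\delta_k)$, where $\delta_k$ is the proposed increment. Thus, for every $k$,
\[
\E\Gamma_k\le(2\tau+1)\kappa+6\Delta+\tv{\pi-\gamma}\le Cd\,\Delta\log(ed/\Delta),
\]
by Lemma~\ref{l:identity} and Proposition~\ref{p:compare}.

\medskip
\emph{Result (ii), the dimension-free bound.} Let $\beta:=\Delta\log(e/\Delta)\in[\Delta,1]$. If $d\ge\beta^{-2/3}$, then $\Delta+d^{-1/2}\le2\beta^{1/3}$. Otherwise $d\le1/\Delta$, and $d\Delta\log(ed/\Delta)\le2d\beta\le2\beta^{1/3}$. This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Proofs for Sections~\ref{sec:analysis} and~\ref{sec:logistic}}

\begin{proof}[Proof of Proposition~\ref{p:converse}]
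By passing to almost surely convergent subsequences, it suffices to treat deterministic sequences. The acceptance rate $\Prob(Z_1\ne Z_0)$ differs from $\E\min\{1,|Z_1-Z_0|/\eta\}$ by at most $\Prob(|\delta|\le\eta)$. The upper limit of this error along the sequence tends to $0$ with $\eta$. Weak convergence thus implies convergence of the acceptance rate.

Put $t_B(x):=\int_{|y|<|x|}q(y-x)\dd y$. By symmetry and the identity $\min\{a,b\}=a-(a-b)_+$, the acceptance rate equals
\begin{equation}\label{eq:deficit}
2\pi(t_B)-2\iint_{|y|<|x|}q(y-x)\,(\pi(x)-\pi(y))_+\dd x\dd y .
\end{equation}
For the target $\gamma$ the double integral is zero. By Scheff\'e's lemma, $t_B$ converges uniformly to the bounded continuous function $t_{B_\infty}$, so $\pi(t_B)\to\gamma(t_{B_\infty})$. The double integral in \eqref{eq:deficit} therefore tends to $0$.

Fix $R>0$ and $\eta=R/k$ with $k$ a positive integer, and let $T_j:=\{j\eta\le|x|<(j+1)\eta\}$. On any compact set, the densities $q$ are eventually bounded below by a positive constant. Jensen's inequality then gives, for each $j\ge1$,
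\[
\int_{T_j}\Bigl(\pi(x)-\frac{\pi(T_{j-1})}{\operatorname{vol}(T_{j-1})}\Bigr)_+\dd x\to0 .
\]
Weak convergence gives $\pi(T_{j-1})\to\gamma(T_{j-1})$. Since $\gamma$ is a $1$-Lipschitz function of the radius, $\gamma(T_{j-1})/\operatorname{vol}(T_{j-1})\le\gamma(x)+2\eta$ for $x\in T_j$. Hence
\[
\limsup\int(\pi-\gamma)_+\dd x\le\gamma(T_0)+2\eta\operatorname{vol}\{|x|<R\}+\gamma\{|x|\ge R\}.
\]
Let $k\to\infty$ and then $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:example}]
If $T_j$ is the total of group $j$, the likelihood is $\prod_j\exp(m\theta_j-T_je^{\theta_j})$, which is maximal at $e^{\theta_j}=m/T_j$. The coordinates of $z$ are therefore independent under $\pi$, each with density $\nu\propto e^{-U}$, where
\[
U(t):=m\bigl(e^{t/\sqrt m}-1-t/\sqrt m\bigr)\ge0.
\]
Note that $U'(t)-t=U(t)/\sqrt m$. By convexity $U(t/2)\le U(t)/2$, so $\int e^{-U/2}\le2\int e^{-U}$. Thus $\nu(e^{U/2})\le2$, which implies $\nu(U^2)\le8$. Now \eqref{eq:score} and the Cauchy--Schwarz inequality give $\Delta\le\sqrt{8/m}=\sqrt{8d/n}$.

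For the lower bound, we have $t^2/3\le U(t)\le t^2$ for $|t|\le1$. By convexity $U(t)\ge|t|/3$ for $|t|\ge1$, so $\int e^{-U}\le8$. For $t\ge0$,
\[
U(t)-U(-t)=2m\{\sinh(t/\sqrt m)-t/\sqrt m\}\ge\frac{t^3}{3\sqrt m}.
\]
Consequently,
\[
-\nu(\tanh)\ge\frac18\int_0^1\tanh(t)\,e^{-U(t)}\bigl(e^{U(t)-U(-t)}-1\bigr)\dd t\ge\frac c{\sqrt m}.
\]
The function $\phi(z):=d^{-1}\sum_j\tanh(z_j)$ has oscillation $2$ and is $d^{-1/2}$-Lipschitz. Also $\gamma(\phi)=0$ and $\pi(\phi)=\nu(\tanh)$. Lemma~\ref{l:test} gives $\Delta\ge c/(2\sqrt m)$. Finally, $\phi$ has variance at most $1/d$ under both laws, so Chebyshev's inequality gives $\tv{\pi-\gamma}\ge1-8m/(c^2d)$, where $m/d=n/d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
Here $C$ depends only on $K$, expectations are over the data, and $n\ge d$. Put $u:=\sqrt n\,\I(\theta_0)^{1/2}(\theta-\theta_0)$, $x_i:=\I(\theta_0)^{-1/2}X_i$ and $t_i:=X_i^T\theta_0$. The one-dimensional projections of $x_i$ have sub-Gaussian norm at most $C$. The negative log posterior $U$ is a convex function of $u$, and
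\[
\nabla U(u)=H(u)-G-n^{-1/2}\I(\theta_0)^{-1/2}\nabla\log p_0(\theta),
\]
where
\[
G:=\frac1{\sqrt n}\sum_{i=1}^n(Y_i-\psi'(t_i))x_i,\qquad H(u):=\frac1n\sum_{i=1}^n\sqrt n\,\bigl\{\psi'(t_i+x_i^Tu/\sqrt n)-\psi'(t_i)\bigr\}x_i .
\]
Since $\E[\psi''(t_1)x_1x_1^T]=\mathbf 1$, we have $\E|G|^2=d$.

\emph{Step 1: a global bound on the score.} We claim that
\begin{equation}\label{eq:eta}
\eta:=\sup_{u\in\R^d}\frac{|\nabla U(u)-(u-G)|}{d+|u|^2}\qquad\text{satisfies}\qquad\E\eta\le\frac C{\sqrt n}.
\end{equation}
The prior term has norm at most $Cn^{-1/2}d(1+|u|/\sqrt n)\le Cn^{-1/2}(d+|u|^2)$. As $\psi'''$ is bounded, Taylor's formula gives
\[
|\E H(u)-u|\le Cn^{-1/2}\sup_{|v|=1}\E\bigl[(x_1^Tu)^2|x_1^Tv|\bigr]\le Cn^{-1/2}|u|^2 .
\]

The fluctuation of $H$ is handled by standard chaining. Fix $R>0$ and consider the process $v^T(H(u)-\E H(u))$ on $\{|u|\le R,\ |v|\le1\}$. As $|\psi''|\le1$, moving from $(u,v)$ to $(u',v')$ changes the $i$th summand of $v^TH(u)$ by at most
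\[
|x_i^T(u-u')|\,|x_i^Tv|+|x_i^Tu'|\,|x_i^T(v-v')| .
\]
This variable has sub-exponential norm at most $C(|u-u'|+R|v-v'|)$. By Bernstein's inequality \citep[Theorem~2.8.1]{vershynin} and a union bound, the largest absolute value among $M$ centred averages of $n$ independent terms, each of sub-exponential norm at most $\sigma$, has mean at most
\[
C\sigma\Bigl\{\sqrt{\log(2M)/n}+\log(2M)/n\Bigr\}.
\]
The pairs $(u/R,v)$ admit $2^{-j}$-nets of log-cardinality at most $Cd(j+1)$. The process is continuous and vanishes at the origin. Summing its increments along these nets yields
\[
\E\sup_{|u|\le R}|H(u)-\E H(u)|\le CR\sum_{j\ge0}2^{-j}\Bigl\{\sqrt{\frac{d(j+1)}n}+\frac{d(j+1)}n\Bigr\}\le CR\sqrt{\frac dn}.
\]
Applying this with $R=2^k\sqrt d$, $k\ge0$, we obtain
\[
\E\sup_u\frac{|H(u)-\E H(u)|}{d+|u|^2}\le\sum_{k\ge0}\frac{C\,2^kd/\sqrt n}{4^{k-1}d}\le\frac C{\sqrt n},
\]
which proves \eqref{eq:eta}.

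\emph{Step 2: localization.} Let $\rho:=4(|G|+\sqrt d)=O_{\Prob}(\sqrt d)$. Since $d/n\to0$, the event $\{\eta\rho\le1/8\}$ has probability tending to one, and we work on it. For every unit vector $v$,
\[
v^T\nabla U(\rho v)\ge\rho-|G|-2\eta\rho^2\ge\rho/2 .
\]
By convexity, $v^T\nabla U(tv)\ge\rho/2$ for all $t\ge\rho$. So the posterior is proper and has a mode, and any mode $\hat u$ satisfies $|\hat u|\le\rho$. Since $\nabla U(\hat u)=0$, the definition of $\eta$ gives $|\hat u-G|\le2\eta\rho^2$.

Along each ray, the radial density is proportional to $t^{d-1}e^{-U(tv)}$. For $t\ge\rho$ its logarithmic derivative is at most $d/\rho-\rho/2\le-1$. The posterior probability of $\{|u|>\rho+t\}$ is thus at most $e^{-t}$, and the posterior mean of $|u|^2$ is at most $2\rho^2+4\le3\rho^2$.

\emph{Step 3: conclusion.} We have $z=u-\hat u$, so
\[
|\nabla\log\pi(z)+z|=|\nabla U(u)-(u-\hat u)|\le\eta(d+|u|^2)+2\eta\rho^2 .
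\]
By \eqref{eq:score}, $\Delta\le6\eta\rho^2/\sqrt d=O_{\Prob}(\sqrt{d/n})$. Finally, for every $\theta$,
\[
\|\I(\theta)-\I(\theta_0)\|_{\mathrm{op}}\le C\sup_{|v|=1}\E\bigl[|X_1^T(\theta-\theta_0)|(X_1^Tv)^2\bigr]\le C|\theta-\theta_0|,
\]
and $|\hat\theta_n-\theta_0|\le C\rho/\sqrt n=O_{\Prob}(\sqrt{d/n})$.
\end{proof}

\end{document}
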